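# A Sharp Synchronization Threshold for Game-Theoretic Coordination of UAV Systems over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game-theoretic approach to time-critical missions, each Unmanned Aerial Vehicle (UAV) minimizes a discounted cost with weights $w_1,w_2,w_3>0$ on pace, coordination and control effort. Aramyan et al. conjectured that the Nash equilibria still converge exponentially when the network varies in time. We determine when this holds for prescribed networks, assuming that each acceleration limit is at least $3\sqrt{w_1/w_3}$ times the largest allowed pace deviation. For any discount rate, all open-loop equilibria synchronize on all uniformly jointly rooted networks if and only if $w_1^2\ge 4w_2w_3$. In that case convergence is global and exponential, even with active constraints. Otherwise there are equilibria that never synchronize, even on undirected graphs. Under a sampled version of the inequality and an explicit step-size bound, we also prove global exponential convergence of the associated model predictive control (MPC) algorithm on the same networks. This holds for every prediction horizon, with bounded delays and exponentially decaying path-following errors.

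## I. Introduction

Many cooperative UAV missions require vehicles to arrive together although their radio links appear and disappear. Cooperative path following reduces this task to agreement on one scalar per vehicle, its virtual time. For prescribed PI laws, agreement is known under connectivity in an integral sense [3].

Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan [1] replaced the prescribed law by a differential game and implemented it by MPC. They proved convergence on the complete graph, for a discount rate large enough to keep the constraints inactive. They left open the case of time-varying networks, where they postulated that all equilibria converge exponentially, and the convergence of the algorithm. The sequel [2] proves convergence of the algorithm for horizon $K=1$, a fixed undirected graph, a small step and inactive constraints.

This paper addresses both questions. The networks need only be rooted in an integral sense. The convergence results assume that the acceleration limits are not too small relative to the speed limits. The contributions are as follows.

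- If $w_1^2\ge4w_2w_3$, open-loop equilibria exist and all of them synchronize exponentially, for every discount rate and all initial virtual times (Theorem 2).
- Under a sampled form of this inequality and a step-size bound, the MPC algorithm converges globally for every horizon, with bounded delays and exponentially decaying path-following errors (Theorem 5).
- If $w_1^2<4w_2w_3$, the postulate fails for every discount rate, even on undirected graphs (Theorem 6). The sampled threshold is also sharp for long horizons (Proposition 7).

In classical consensus theory, agents average past information, and their convex hull shrinks under joint connectivity [4]. Strongly damped second-order protocols reduce to this case through a look-ahead position (see, for example, [5]). We borrow both ideas. An equilibrium, however, solves a constrained boundary value problem and depends on the future of the network. The consensus game of [6] is first order and has a fixed graph. Our main tool is a comparison principle for constrained best responses. Without constraints, it follows from the familiar factorization of a fourth-order operator [9]. The new point is that it survives hard bounds on both speed and acceleration.

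Regarding algorithms, MPC consensus for double integrators on switching graphs has been obtained by adding a contraction constraint [7]. A reference model is used for formation flight in [8]. We analyze the scheme of [1], [2] without adding a constraint, a terminal cost or a reference model.

Section II formulates the game. Section III proves convergence of the equilibria and of the algorithm. Section IV constructs the counterexamples, and Section V concludes. The two comparison results are proved in the Appendix.

## II. Preliminaries

### A. Time Coordination

UAV $i\in\{1,\dots,N\}$ tracks its planned path evaluated at the virtual time $\gamma_i(t)$. We work with the offset $x_i(t)=\gamma_i(t)-t$. The UAVs *synchronize* if $x_i-x_j\to0$ and $\dot x_i\to0$ for all $i,j$.

Given positive limits $V_i^-,V_i^+,U_i$, the admissible set is
$$\mathcal A_i=\{x\in W^{2,\infty}_{loc}[0,\infty):\ x(0)=\gamma_i^0,\ \dot x(0)=0,\ -V_i^-\le\dot x\le V_i^+,\ |\ddot x|\le U_i\}.$$
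We write $V_i=\max(V_i^-,V_i^+)$.

### B. Problem Formulation

**Problem 1.** Let $\alpha_i,b_i>0$, and let $a_{ij}(t)\ge0$ be given measurable functions. UAV $i$ minimizes over $\mathcal A_i$
$$J_i=\int_0^\infty e^{-\alpha_it}\Big(\ddot x_i^2+b_i\dot x_i^2+\sum_{j\ne i}a_{ij}(t)(x_i-x_j)^2\Big)dt .$$

A profile is a *Nash equilibrium* if each $x_i$ is a minimizer when the other trajectories are held fixed. After division by $w_3$, the cost of [1] is the case
$$b_i=b=\frac{w_1}{w_3},\qquad a_{ij}(t)=\frac{c}{|\mathcal N_i(t)|}\mathbf 1_{j\in\mathcal N_i(t)},\qquad c=\frac{w_2}{w_3},\tag{1}$$
where the neighborhood $\mathcal N_i(t)$ contains $i$. Thus $b^2\ge4c$ means $w_1^2\ge4w_2w_3$.

**Assumption 1** (uniformly jointly rooted network). We have $\sum_{j\ne i}a_{ij}(t)\le c_i$. There are $T,\mu>0$ with the following property. For every interval $I$ of length $T$, the graph with an edge $j\to i$ whenever $\int_Ia_{ij}\ge\mu$ has a root, that is, a vertex from which all vertices can be reached.

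**Assumption 2.** $U_i\ge3\sqrt{b_i}\,V_i$ for all $i$.

The simulations of [1] use $V_i^\pm=1$ and $U_i=6$. For these limits, Assumption 2 reads $w_1\le4w_3$.

We drop the index $i$ when discussing one UAV. Put $D=d/dt$ and
$$P=D^2(D-\alpha)^2-bD(D-\alpha).$$
Let $s=b/2$, and define $0<k<\sqrt s<\lambda$ by $\lambda-k=\alpha$ and $k\lambda=s$. Then
$$1+P/s^2=(1+D/k)^2(1-D/\lambda)^2.\tag{2}$$
The *look-ahead offset* is $\zeta=x+\dot x/k$.

## III. Main Approach

### A. Existence of Equilibria and Exponential Convergence

We first compare a constrained best response with a linear barrier.

**Proposition 1.** *Suppose that Assumption 2 holds. Let $y$ be measurable with at most linear growth, and let $x$ minimize over $\mathcal A$*
$$\int_0^\infty e^{-\alpha t}\big(\ddot x^2+2s\dot x^2+s^2(x-y)^2\big)dt.\tag{3}$$
*Let $z$ have bounded derivatives of orders one to three on $[t_0,\infty)$, and suppose that there*
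$$-V^-<\dot z<V^+,\qquad(1+D/k)(1-D/\lambda)^2z\le y\ \text{ a.e.}$$
*If $\zeta(t_0)\ge z(t_0)$, then $\zeta\ge z$ on $[t_0,\infty)$.*

The proof is in Appendix A. The idea is that a UAV which falls below the barrier must later turn around. At the turning point its costates lie in a cone that forces it to keep accelerating until it violates the speed limit.

Let $[m(t),M(t)]$ be the smallest interval containing all $x_i(t)$ and $\zeta_i(t)$, and put $E=M-m$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $b_i^2\ge4c_i$ for all $i$. Then Problem 1 has a Nash equilibrium. Along every equilibrium, $m$ is nondecreasing, $M$ is nonincreasing, and*
$$E(t+2)\le E(t)-\varepsilon\min\{E(t),1\}.\tag{4}$$
*Here $\varepsilon>0$ depends only on $N,T,\mu$ and the parameters of the UAVs. Consequently, for some $x_\infty\in[\min_j\gamma_j^0,\max_j\gamma_j^0]$,*
$$|\gamma_i(t)-t-x_\infty|+|\dot\gamma_i(t)-1|+|\ddot\gamma_i(t)|\le Ce^{-\sigma t}\quad\text{a.e.},$$
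*with a rate $\sigma>0$ independent of the initial data.*

*Proof.* Each $\mathcal A_i$ is convex, and compact for locally uniform convergence of $x$ and $\dot x$. The cost $J_i$ is strictly convex in $x_i$. Its acceleration term is lower semicontinuous, and its other terms are jointly continuous. Best responses are therefore unique and continuous, and the Schauder–Tychonoff theorem gives an equilibrium.

Fix any equilibrium and set
$$y_i=x_i+s_i^{-2}\sum_ja_{ij}(x_j-x_i).$$
Since $c_i\le s_i^2$, the value $y_i(t)$ is a convex combination of the $x_j(t)$. With $y=y_i$ frozen, the functional (3) has the same first variation at $x_i$ as $J_i$. Hence $x_i$ minimizes (3), and Proposition 1 applies. Each lower bound below has an upper counterpart, obtained from $x\mapsto-x$. We translate coordinates so that the time under consideration is $0$ and $m(0)=0$.

*Step 1: invariance.* Let $\beta\ge0$ be the least number such that $x_j(t)\ge-\beta t$ for all $j$ and $t\ge0$. It is finite by the speed limits. Suppose that $\beta>0$. Choose $\beta_0\in(0,\beta)$ so that no $V_j^-$ lies in $[\beta_0,\beta)$, and define
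$$\omega(0)=0,\qquad\dot\omega(t)=\beta-\frac{\beta-\beta_0}{1+e^{\epsilon(t-R)}}.$$
Then $0<\ddot\omega\le\epsilon(\beta-\dot\omega)$ and $P_j\omega=\alpha_jb_j\dot\omega+O(\epsilon)$. So for small $\epsilon,\delta>0$ and all $R$,
$$0<\dot\omega+\ddot\omega/k_j<\beta,\qquad P_j\omega\ge\delta s_j^2 .$$

Since $\beta t-\omega$ is bounded, $A=\sup_{j,t}(-x_j-\omega)$ is finite. Suppose that $A>0$, and reduce $\delta$ so that $\delta\le A$. Put $\bar x=\delta-A-\omega$.

- If $V_j^-<\beta_0$, the speed limit gives $x_j\ge-\omega\ge\bar x$.
- If $V_j^-\ge\beta$, note that $(1+P_j/s_j^2)\bar x\le-A-\omega\le y_j$. By (2), Proposition 1 applies to $z=\bar x+\dot{\bar x}/k_j$. Integrating $\zeta_j\ge z$ gives $x_j\ge\bar x$.

This contradicts the definition of $A$, so $x_j\ge-\omega$ for all $j$. Letting $R\to\infty$ gives $x_j\ge-\beta_0t$, which contradicts the minimality of $\beta$.

Thus $\beta=0$ and $x_j,y_j\ge0$. Proposition 1 with $z=0$ gives $\zeta_j\ge0$. This proves the monotonicity of $m$, and likewise of $M$.

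*Step 2: influence.* Fix $0<\delta_0<\min_iV_i^\pm/k_i$ and let $I=[2,T+2]$. Take a function $g$ and a number $z_0$ with
$$0\le g\le\min(y_i,\delta_0),\qquad 0\le z_0\le\min(\zeta_i(0),\delta_0).$$
Define
$$\hat g(t)=\lambda_i^2\int_0^\infty re^{-\lambda_ir}g(t+r)\,dr,\qquad\dot z=k_i(\hat g-z),\quad z(0)=z_0.$$
Then $|\dot z|\le k_i\delta_0$ and $(1+D/k_i)(1-D/\lambda_i)^2z=g$. Proposition 1 gives $\zeta_i\ge z$, and hence $x_i(t)\ge k_i\int_0^te^{-k_i(t-r)}z(r)\,dr$.

On $[0,1]$, $\hat g$ is at least a fixed positive multiple of $\int_Ig$. Therefore
$$\min(x_i,\zeta_i)\ge\rho_0\Big(z_0+\int_Ig\Big)\quad\text{on }I,\tag{5}$$
where $\rho_0>0$ depends only on $T$ and the parameters of the UAVs.

*Step 3: contraction.* Let $i_0$ be a root for $I$. By symmetry we may assume $\zeta_{i_0}(0)\ge E(0)/2$. Apply (5) to $i_0$ with $g=0$ and $z_0=\min(E(0)/2,\delta_0)$.

If $j\to i$ is an edge and $x_j\ge\epsilon$ on $I$, where $0\le\epsilon\le\delta_0$, then (5) applies to $i$ with $g=\epsilon a_{ij}\mathbf 1_I/s_i^2$. Following paths from the root, we obtain
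$$m(2)\ge\rho^N\min(E(0)/2,\delta_0),\qquad\rho=\min_i\{1,\rho_0,\rho_0\mu/s_i^2\}.$$
This proves (4).

The nested intervals therefore shrink exponentially to a point $x_\infty$, and $|\dot x_i|\le k_iE$. Once $E(t)<\delta_0$, apply Step 2 at time $t$ with $g=0$ and $z_0=\zeta_i(t)-m(t)$. This gives $\dot\zeta_i\ge-k_iE$ a.e., and symmetrically $\dot\zeta_i\le k_iE$. Hence $|\ddot x_i|=k_i|\dot\zeta_i-\dot x_i|\le2k_i^2E$. ∎

**Remark 3.** The convergence statement also covers possibly nonconvex penalties $\Phi_{ij}(t,x_i,x_j)$ that vanish for $x_i=x_j$ and satisfy
$$\partial_{x_i}\Phi_{ij}=2a_{ij}(t,x_i,x_j)(x_i-x_j),$$
with $a_{ij}$ bounded, nonnegative and continuous in $x_i$. By the first-order conditions, any equilibrium of that game is an equilibrium of Problem 1 for the realized weights. It suffices that those weights satisfy the hypotheses of Theorem 2.

### B. Algorithm

We now write the MPC scheme of [1], [2] in offset variables, with step $h$ and horizon $K\ge1$.

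**Problem 2.** At step $n$, UAV $i$ minimizes
$$\sum_{\tau=0}^{K-1}u_\tau^2+\sum_{\tau=1}^K\Big(b_iv_\tau^2+\sum_{j\ne i}a^n_{ij}(x_\tau-y^n_{ij\tau})^2\Big)$$
subject to
$$x_{\tau+1}=x_\tau+hv_\tau+\tfrac{h^2}2u_\tau,\quad v_{\tau+1}=v_\tau+hu_\tau,\quad-V_i^-\le v_\tau\le V_i^+,\quad|u_\tau|\le U_i.$$
Its *plan* is $(x_1,\dots,x_K)$. The initial state $(x_0,v_0)$ is $(x_1-\kappa_i^n,v_1)$, where $x_1,v_1$ come from the previous step and $\kappa_i^n$ is the path-following correction.

The algorithm starts at nominal pace, with constant plans $\gamma_i^0$. The input $u=0$ is always feasible.

**Assumption 3.** The weights are nonnegative, with $\sum_ja_{ij}^n\le c_i$. There are $\mu>0$ and integers $T,\Delta\ge1$ such that:

- over any $T$ consecutive steps, the edges $j\to i$ with $a^n_{ij}\ge\mu$ at some step form a rooted graph;
- each $y^n_{ij\tau}$ is an entry of one of the last $\Delta$ plans of UAV $j$.

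This includes the exchange rule of [2], the shifted rule of [1] with the last offset repeated, and bounded delays. The sampled weight condition is
$$b_i\ge2\sqrt{c_i}+\tfrac14c_ih^2,\qquad h\sqrt{b_i}\le\tfrac14.\tag{6}$$

Replacing $(b,a_{ij},V^\pm,U)$ by $(h^2b,h^4a_{ij},hV^\pm,h^2U)$ preserves (6) and Assumption 2. We therefore take $h=1$. Put
$$\xi_\tau=x_\tau+v_\tau/2,\qquad \xi_{-1}=x_0-v_0/2,\qquad F_\tau=\sum_ja^n_{ij}y^n_{ij\tau}.$$
Then $x_\tau=(\xi_\tau+\xi_{\tau-1})/2$, $v_\tau=\xi_\tau-\xi_{\tau-1}$ and $u_\tau=v_{\tau+1}-v_\tau$.

**Proposition 4.** *Suppose that Assumption 2 and (6) hold. There are $\theta,\rho\in(0,1)$, depending only on $K$ and the rescaled parameters of the UAV, with the following property. If $\sum_ja_{ij}^n\le c_i$, $F\ge0$ and $\xi_0\ge\max(0,\theta\xi_{-1})$, then the solution of Problem 2 satisfies*

*(i) $\xi_\tau\ge\rho\min(\xi_0,1)$ for $0\le\tau\le K$;*

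*(ii) $\xi_1-\theta\xi_0\ge\rho\xi_0$;*

*(iii) $\xi_1\ge\rho\min(F_1,1)$.*

The proof is in Appendix B. The number $\theta$ must be adapted to the horizon, because a UAV with a short horizon brakes weakly.

The look-ahead offset is now $\zeta=(\xi_0-\theta\xi_{-1})/(1-\theta)$. Just before the correction at step $n$, let $[m^n,M^n]$ be the smallest interval containing $\xi_0$, $\zeta$ and the entries of the last $\Delta$ plans of every UAV. Its length $E^n$ bounds the disagreement. Up to a constant it also bounds the pace errors, since $\zeta-\xi_0=\theta v_0/(1-\theta)$. Put $\kappa^n=\max_i|\kappa_i^n|$.

**Theorem 5.** *Suppose that Assumptions 2–3 and (6) hold, and let $R=N(\Delta+T)+\Delta$. For every horizon $K$ there is $\varepsilon>0$, independent of the initial data, such that*
$$E^{n+R}\le E^n-\varepsilon\min(E^n,1)+2\sum_{l=n}^{n+R-1}\kappa^l.\tag{7}$$
*In particular, if $\kappa^n$ decays exponentially, then from any initial virtual times the offsets converge exponentially to a common limit, and the paces converge exponentially to $1$.*

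*Proof.* Fix $n_0$. At step $n\ge n_0$, measure heights from the level $m^{n_0}-\sum_{l=n_0}^n\kappa^l$. The correction and the change of level together lower no height. Problem 2 is translation invariant, so Proposition 4 shows by induction that all heights stay nonnegative.

Choose $\rho$ common to all UAVs and multiply it by $\min(\mu,1)$. Call a UAV *raised* at step $n$ if its $\xi_0$ has height at least $\rho^{n-n_0}\min(E^{n_0}/2,1)$.

By (i), a raised UAV stays raised. By (i) and (ii), after $\Delta$ steps its $\zeta$ and its last $\Delta$ plans obey the same bound. By (iii), any UAV that then listens to it with weight at least $\mu$ becomes raised. Define *lowered* symmetrically, starting from $M^{n_0}$.

At step $n_0$, every UAV is raised or lowered. Wait $\Delta$ steps and consider the next $T$ steps. The root of their graph belongs to one of the two classes. That class gains a member unless it already contains every UAV. After $N$ such rounds one class contains every UAV, and $\Delta$ further steps give (7).

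If $\kappa^n$ decays exponentially, the intervals are nested up to exponentially small errors. In particular $E^n$ is bounded, and (7) gives the last assertion. ∎

For example, with the limits and step used in the simulations of [1], the normalized weights (1) with $(w_1,w_2,w_3)=(0.6,0.2,0.2)$ satisfy Assumption 2 and (6).

## IV. Scenarios Without Synchronization

### A. The Game

**Theorem 6.** *Let all UAVs share $\alpha>0$ and positive weights with $w_1^2<4w_2w_3$. Let the speed and acceleration limits be arbitrary positive numbers. Then there is a network satisfying Assumption 1 with $c_i=c$ on which Problem 1 has a Nash equilibrium that does not synchronize. The initial disagreement can be arbitrarily small. The network can be chosen*

*(a) with three UAVs and periodic, piecewise constant weights; or*

*(b) with undirected graphs, finitely many switches per unit time, and exactly the weights (1).*

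*Proof.* It suffices to find a non-synchronizing solution $x\in W^{4,\infty}$ of
$$Px_i=\sum_ja_{ij}(t)(x_j-x_i),\qquad\dot x_i(0)=0.\tag{8}$$
Indeed, a small multiple of such a solution satisfies the constraints. Integration by parts shows that each first variation vanishes, so it is an equilibrium by convexity. Adding a constant makes the initial virtual times nonnegative.

*(a)* We use the idea of Posicast control [10]. Since $b^2<4c$, the two roots of $\sigma^2-b\sigma+c$ are non-real. Solving $D(D-\alpha)=\sigma$ gives
$$P+c=\big((D-\mu_1)^2+\nu^2\big)\big((D-\mu_2)^2+\nu^2\big),$$
with real $\mu_1,\mu_2$ and a common $\nu>0$.

The $j$th factor maps $B_j=e^{\mu_jt}\sin(\nu t)\mathbf 1_{[0,\pi/\nu]}$ to the positive measure $\nu(\delta_0+e^{\mu_j\pi/\nu}\delta_{\pi/\nu})$. Put $T_0=2\pi/\nu$ and
$$f(t)=-1+C\int_{-\infty}^tB_1*B_2,\qquad g=(P+c)f/c,$$
with $C>0$ chosen so that $f(T_0)=1$.

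Then $f\in W^{4,\infty}$, and both $f$ and $g$ equal $-1$ for $t<0$ and $1$ for $t>T_0$. The derivative of $g$ consists of three positive atoms, at $0$, $T_0/2$ and $T_0$. So on $(0,T_0)$ the function $g$ takes two values in $(-1,1)$, and
$$Pf=c\,\tfrac{1+g}2\,(1-f)+c\,\tfrac{1-g}2\,(-1-f).$$

Divide time into phases $[nT_0,(n+1)T_0)$ and read indices modulo $3$. In phase $n$, let $i=n+1$ and set, in local time,
$$(x_i,x_{i+1},x_{i+2})=(-1)^n(f,1,-1),\qquad a_{i,i+1}=c\,\tfrac{1+g}2,\quad a_{i,i+2}=c\,\tfrac{1-g}2.$$
All other weights are zero. Thus one UAV crosses from one extreme to the other while two rest at opposite extremes.

The pieces join in $W^{4,\infty}$ and solve (8). Every edge is active once in three phases, and $\max_jx_j-\min_jx_j\equiv2$.

*(b)* Choose $c_0$ and an integer $\ell$ with $b^2/4<c_0<c'$, where $c'=c\ell/(\ell+1)$. Let $x^0$ be the solution from (a) for $c_0$. We realize a perturbation of it with three groups of $L\ge\ell$ UAVs, each group sharing one trajectory.

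In *mode* $(i,j)$, group $j$ is a clique, groups $i$ and $j$ are joined by an $\ell$-regular bipartite graph, and there are no other edges. By (1), the right side of (8) equals

- $c'(x_j-x_i)$ for group $i$,
- $\frac{c\ell}{L+\ell}(x_i-x_j)$ for group $j$,
- $0$ for the third group.

Since $x^0(t+3T_0)=-x^0(t)$, it has mean zero. The polynomial $P$ has only real roots, one of them negative. Hence $P\varphi=-x^0$ has a periodic solution, and adding a decaying exponential arranges $\dot\varphi(0)=0$. For small $\delta>0$, put $x^*=x^0+\delta\varphi$ and
$$\mathcal K=\{x:\ \|x-x^*\|_\infty\le\delta^2,\ x-x^*\text{ is 1-Lipschitz}\}.$$
For $x\in\mathcal K$, define the desired right side
$$\Phi=Px^*-s^2(x-x^*)=Px^0-\delta x^0+O(\delta^2).$$

In a phase where $i$ moves and $j,l$ rest, write
$$\Phi_j=\tau_{jl}(x_l-x_j),\quad\Phi_l=\tau_{lj}(x_j-x_l),\quad\Phi_i=\tau_{ij}(x_j-x_i)+\tau_{il}(x_l-x_i),$$
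with $\tau_{ij}+\tau_{il}=c_0$. These coefficients are unique because $|x_j-x_l|=2+O(\delta)$. Both $\tau_{jl}$ and $\tau_{lj}$ equal $\delta/2+O(\delta^2)$, and the other two are within $O(\delta)$ of the weights in (a). Fix $\delta$ so small that all four are uniformly positive, their sum is less than $c'$, and $|x_j-x_l|\ge1$.

Cut each phase into cells of length $\epsilon$. In each cell, run the four modes in a fixed order, each for the time $\frac1{c'}\int_{\rm cell}\tau$ given by its coefficient. Use the empty graph for the remaining time. Let $\Psi$ be the resulting right side of (8).

Since $x$ is uniformly Lipschitz, the integral of $\Psi-\Phi$ over a cell is $O(\epsilon^2+\epsilon/L)$. Its integral over any interval of length at most one is therefore $O(\epsilon+1/L)$. Define $w$ by
$$(D+k)^2w(t)=\int_0^\infty re^{-\lambda r}(\Psi-\Phi)(t+r)\,dr,\qquad w(0)=\dot w(0)=0.$$
Integration by parts gives $\|w\|_\infty+\|\dot w\|_\infty=O(\epsilon+1/L)$.

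For small $\epsilon$ and large $L$, the map $x\mapsto x^*+w$ thus sends $\mathcal K$ into itself. It is continuous for locally uniform convergence, because the switching times depend continuously on $x$. The set $\mathcal K$ is convex and compact, so there is a fixed point. By (2), $(P+s^2)w=\Psi-\Phi$, and at the fixed point this reads $Px=\Psi$.

We now regard its graph schedule as prescribed. Then (8) holds and the disagreement is always at least $1$. In each phase the four modes run for total times bounded below, and their union is connected. Hence Assumption 1 holds. ∎

Together, Theorems 2 and 6 give the criterion stated in the abstract. The equal weights simulated in [1] lie on the failing side, although particular networks may still synchronize with them.

### B. The Algorithm

**Proposition 7.** *Let $b>0$ and $|b-ch^2/4|<2\sqrt c$. For every sufficiently large $K$, there is a periodic three-UAV network satisfying Assumption 3 with $c_i=c$ on which the synchronized states of Problem 2, with zero corrections, are unstable.*

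*Proof.* Take $h=1$. Near a synchronized state the constraints are inactive and the closed loop is linear. An isolated UAV loses speed geometrically and tends to a rest position $r(x,v)$. This function is linear, and $r(x,0)=x$.

Let a UAV track the constant target $0$ with weight $c$. As $K\to\infty$, its feedback tends to the infinite-horizon LQ feedback. The poles $z$ of the latter satisfy $\sigma^2-(b-c/4)\sigma+c=0$ with $\sigma=z-2+1/z$, so they are non-real. For large $K$, therefore, $r$ changes sign along the trajectory starting at $(1,0)$. Say it equals $-\varrho<0$ after $n_1$ steps.

Let UAV 1 listen to UAV 2 for $n_1$ steps. Then remove all links for $n_2$ steps, relabel cyclically, and repeat. As $n_2\to\infty$, the linear map of one round tends to a map into the rest states. On those states the limit acts by
$$(x_1,x_2,x_3)\mapsto(x_2,\ x_3,\ (1+\varrho)x_2-\varrho x_1).$$
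It has the simple eigenvalue $-(1+\sqrt{1+4\varrho})/2<-1$. An eigenvalue below $-1$ therefore persists for large $n_2$. ∎

## V. Conclusion and Future Work

In [1], the sign of $w_1^2-4w_2w_3$ selects the form of an explicit solution. Under Assumption 2, it also decides whether all equilibria synchronize on all uniformly jointly rooted networks. For small steps, its sampled form guarantees convergence of the algorithm for every horizon.

We do not claim uniqueness of equilibria, and we have not determined how far Assumption 2 can be weakened. Repulsive collision-avoidance terms fall outside the comparison principle and remain to be analyzed.

## Appendix: Proofs

### A. Proof of Proposition 1

*Optimality conditions.* The choice $\dot x\equiv0$ satisfies the speed limits strictly. The Lagrange multiplier theorem for convex programs with a strictly feasible point [11, §8.3] therefore applies to these limits, viewed in $C_b[0,\infty)$.

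Minimizing the Lagrangian pointwise in $\ddot x$ gives a right-continuous function $p$ of locally bounded variation. The acceleration $\ddot x$ is the projection of $p$ onto $[-U,U]$, and
$$dp=(\alpha p+2s\dot x+q)\,dt+d\eta,\qquad q(t)=s^2\int_t^\infty e^{-\alpha(r-t)}(x-y)\,dr.$$
The measure $d\eta$ is nonnegative on $\{\dot x=V^+\}$, nonpositive on $\{\dot x=-V^-\}$, and zero elsewhere. Any part of the multiplier carried at infinity affects only the constant of integration.

*Reduction.* Suppose that $\zeta(t_1)=z(t_1)$ and $\zeta<z$ on $(t_1,t_2)$. Solve
$$\bar x+\dot{\bar x}/k=z,\qquad \bar x(t_1)=x(t_1).$$
Then $\dot{\bar x}(t_1)=\dot x(t_1)$ and $\ddot{\bar x}=k(\dot z-\dot{\bar x})$. So for $t>t_1$ we have $-V^-<\dot{\bar x}<V^+$ and $|\ddot{\bar x}|\le2\sqrt s\,V$. Put
$$e=x-\bar x,\quad\pi=p-\ddot{\bar x},\quad Q=q-\dddot{\bar x}+\alpha\ddot{\bar x}+2s\dot{\bar x},\quad U'=U-2\sqrt s\,V.$$
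Assumption 2 gives $U'>2\sqrt s\,V$. By (2) and the hypothesis on $z$,
$$d\pi=(\alpha\pi+2s\dot e+Q)\,dt+d\eta,\qquad\dot Q\ge\alpha Q-s^2e.\tag{9}$$

The following facts hold for $t>t_1$.

- $|\dot e|\le2V$.
- $d\eta\ge0$ where $\dot e\ge0$, $d\eta\le0$ where $\dot e\le0$, and $d\eta=0$ near zeros of $\dot e$.
- $\ddot e=\pi$ if $|\pi|\le U'$. Otherwise $\ddot e$ has the sign of $\pi$, and $|\ddot e|\ge U'$.

On $(t_1,t_2)$ we have $\dot e+ke<0$, and hence $e<0$. Pick a point there with $\dot e<0$. Let $(t_a,t_b)$ be the maximal interval around it on which $\dot e<0$. Then $\dot e(t_a)=0$, and $e$ is negative and decreasing on this interval.

*Case 1: $t_b=\infty$.* Since $Q$ grows at most linearly, (9) gives $Q\le s^2e/\alpha$. So eventually $d\pi\le(\alpha\pi-\epsilon)dt$ for some $\epsilon>0$. Either $\pi\ge\epsilon/\alpha$ from then on, or $\pi\to-\infty$. Both contradict the bound on $\dot e$.

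In the remaining cases $t_b<\infty$, so $e(t_b)<0$, $\dot e(t_b)=0$ and $\pi(t_b)\ge0$.

*Case 2: $Q(t_b)\le0$.* By (9), $Q\le0$ on $(t_a,t_b)$, and $e^{-\alpha t}\pi$ is nonincreasing there. Thus $\pi\ge0$ and $\ddot e\ge0$ on this interval. This contradicts $\dot e(t_a)=0$ and $\dot e<0$.

*Case 3: $Q(t_b)>0$.* Put
$$A_1=\dot e-\lambda e,\qquad A_2=\pi-\lambda\dot e,\qquad A_3=Q+s\dot e.$$
At $t_b$ we have $A_1,A_3>0$ and $A_2\ge0$. While $|\pi|<U'$,
$$\dot A_1=A_2,\quad dA_2=(A_3-kA_2)dt+d\eta,\quad\dot A_3\ge\alpha A_3+s(A_2+kA_1),\quad\ddot e=\lambda\dot e+A_2.$$
Recall that $d\eta$ vanishes near $t_b$ and is nonnegative while $\dot e\ge0$. Hence $A_1,A_2,A_3$ and $\dot e$ are positive after $t_b$ as long as $\pi<U'$, and $\dot e$ grows exponentially.

There is therefore a first time $t_c\ge t_b$ with $\pi\ge U'$. Shift it to $0$ and write $v=\dot e(0)$. Taking left limits if $t_c>t_b$, we obtain
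$$0\le v\le U'/\sqrt s,\qquad e(0)\le v/\sqrt s,\qquad Q(0)\ge-sv.$$

Let $t\le1/\sqrt s$, and suppose that $\pi>0$ on $[0,t)$. Then $\dot e$ is nondecreasing and $d\eta\ge0$ on $[0,t]$. Integrating (9) gives
$$e^{-\alpha t}\pi(t)\ge U'-svt+\int_0^te^{-\alpha r}\big(2s\dot e(r)-s^2(t-r)e(r)\big)dr.$$
Here $e(r)\le(s^{-1/2}+r)\dot e(r)$ and $s(t-r)(s^{-1/2}+r)\le1$. The bracket is thus at least $s\dot e(r)\ge sv$. Since $svt\le U'$,
$$e^{-\alpha t}\pi(t)\ge U'-svt(1-e^{-\alpha t})\ge U'e^{-\alpha t}.$$
By right-continuity, $\pi\ge U'$ on all of $[0,1/\sqrt s]$. Then $\dot e(1/\sqrt s)\ge U'/\sqrt s>2V$, a contradiction. ∎

### B. Proof of Proposition 4

Here $h=1$, and we redefine $s,\lambda>0$ and introduce $\Lambda>0$ by
$$2s+s^2/4=b,\qquad\lambda^2=s(1+\lambda),\qquad\Lambda^2=2s(1+\Lambda).$$
By (6), the current total weight $c=\sum_ja_{ij}^n$ is at most $s^2$, and $b\le1/16$. Since $\lambda\le\sqrt s+s$ and $\Lambda\le\sqrt{2s}+2s$,
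$$(\Lambda+2\lambda)V\le\big((1+\sqrt2)\sqrt b+2b\big)V\le U.\tag{10}$$

For any sequence $(\xi_\tau)_{\tau=-1}^K$, define $x,v,u$ from it as in Section III-B, and put
$$\mathcal Q_c=\sum_{\tau=0}^{K-1}u_\tau^2+\sum_{\tau=1}^K(bv_\tau^2+cx_\tau^2).$$
Problem 2 minimizes $\frac12\mathcal Q_c-\sum_{\tau=1}^KF_\tau x_\tau$ with $\xi_{-1},\xi_0$ fixed. In the variables $v_1,\dots,v_K$, the Karush–Kuhn–Tucker conditions are
$$p_\tau-p_{\tau-1}=(b-c/4)v_\tau+q_\tau+\eta_\tau\quad(1\le\tau\le K),\qquad p_K=0,\tag{11}$$
$$q_\tau=c\Big(\sum_{\sigma=\tau}^{K-1}\xi_\sigma+\tfrac12\xi_K\Big)-\tfrac12F_\tau-\sum_{\sigma>\tau}F_\sigma .$$
Here $u_\tau$ is the projection of $p_\tau$ onto its allowed interval, and $\eta_\tau$ is an outward normal to the allowed interval at $v_\tau$. Note that $b-c/4\ge2s$, with equality for $c=s^2$.

**Lemma 8.** *Let $0\le c\le s^2$ and $F\ge0$. Let the sequence $e$ minimize $\frac12\mathcal Q_c-\sum F_\tau x_\tau$ with $e_{-1},e_0$ fixed. The minimization is either unconstrained or subject to closed interval constraints $v_\tau\in I_\tau$ for $\tau\ge1$ and $u_\tau\in J_\tau$, where*
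$$0\in\operatorname{int}I_\tau,\qquad I_\tau\subset[-2V,2V],\qquad J_\tau\supset[-2\lambda V,2\lambda V].$$
*If $e_0\ge0$ and $e_{-1}\le(1+\lambda)e_0$, then $e_\tau\ge0$ for $\tau\ge0$. If both inequalities are strict, then $e_\tau>0$.*

*Proof.* Let $n$ be the first index at which $\min_{0\le\tau\le K}e_\tau$ is attained. Suppose that $n\ge1$ and $e_n\le0$. Both claims follow once we show
$$e_{-1}-e_0\ge\lambda(e_0-e_n).\tag{12}$$

We have $v_n<0$. Put $Y_\tau=e_\tau-e_n$, so that $Y_\tau\ge\max(e_\tau,0)$ for $\tau\ge0$, and put $\phi_\tau=q_\tau+sv_\tau$. Then
$$\phi_{\tau+1}-\phi_\tau\ge s(u_\tau-sY_\tau).\tag{13}$$
By (11), $p_\tau-p_{\tau-1}\ge sv_\tau$ if $v_\tau,\phi_\tau\ge0$, and the reverse inequality holds if $v_\tau,\phi_\tau\le0$. We also use the identity $s(1+1/\lambda)=\lambda$.

If $n<K$, then $u_n>0$, so $p_n>0$. Suppose in addition that $\phi_n\ge0$. We claim that for $n\le\tau<K$,
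$$p_\tau\ge p_n+sY_\tau,\qquad v_{\tau+1}\ge\lambda Y_\tau,\qquad\phi_{\tau+1}\ge0.$$
This holds for $\tau=n$. If it holds for $\tau$, then
$$p_{\tau+1}\ge p_n+sY_{\tau+1},\qquad sY_{\tau+1}=s(Y_\tau+v_{\tau+1})\le\lambda v_{\tau+1}.$$
In the constrained case the last quantity is at most $2\lambda V$. So, if $\tau+1<K$, we get $u_{\tau+1}\ge sY_{\tau+1}$. It follows that $v_{\tau+2}\ge\lambda Y_{\tau+1}$, and $\phi_{\tau+2}\ge0$ by (13). The induction ends with $p_K\ge p_n>0$, contradicting (11).

Thus $\phi_n<0$ if $n<K$. The same holds if $n=K$, since then $q_K\le0$ and $v_K<0$. Now induct backward from $n$ on the statement
$$p_\tau\ge sY_\tau,\qquad-v_\tau\ge\lambda Y_\tau,\qquad\phi_\tau\le0.$$
It gives $p_{\tau-1}\ge sY_{\tau-1}$ and $sY_{\tau-1}\le\lambda|v_\tau|$. Hence $u_{\tau-1}\ge sY_{\tau-1}$ and $-v_{\tau-1}\ge\lambda Y_{\tau-1}$. For $\tau\ge2$, (13) gives $\phi_{\tau-1}\le0$. The last step yields $-v_0\ge\lambda Y_0$, which is (12). ∎

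*Step 1: a barrier.* Let $e^\omega=1+\lambda$, so that $\cosh\omega=1+s/2$. Put
$$H_\tau=\cosh((K-\tau)\omega),\qquad\theta=H_0/H_{-1}.$$
Then $1<1/\theta<1+\lambda$. Let $f$ and $\psi$ be the unconstrained minimizers of $\mathcal Q_{s^2}$ with $(f_{-1},f_0)=(1/\theta,1)$ and $(\psi_{-1},\psi_0)=(-1,0)$. By Lemma 8, $f_\tau>0$ and $\psi_\tau\ge0$ for $\tau\ge0$. We claim that
$$f_1>\theta.\tag{14}$$

For the sequence $H$, with $c=s^2$ and $F=0$, we have $u_\tau=sH_\tau$ and $q_\tau=-sv_\tau$. So the derivative of $\frac12\mathcal Q_{s^2}$ at $H$ with respect to $v_\tau$ is $0$ for $1\le\tau<K$ and $s$ for $\tau=K$. With $\xi_0$ fixed, the derivative with respect to $v_0$ is $-u_0$ at any sequence. For the associated bilinear form, this gives
$$\mathcal Q_{s^2}(H,\psi)=-u_0^H+sv_K^\psi,\qquad\mathcal Q_{s^2}(H_0f,\psi)=-H_0u_0^f.$$
These are equal, because $H-H_0f$ has zero initial data and $\psi$ is a minimizer. Hence $H_0f_1=H_1-sv_K^\psi$. Since $H_1H_{-1}-H_0^2=s(1+s/4)$, claim (14) is equivalent to
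$$v_K^\psi H_{-1}<1+s/4.$$

We may assume $v^\psi_K>0$. Put $G_\tau=v_K^\psi H_{\tau-1}/(1+s/4)$. As $q^\psi\ge0$, (11) gives
$$v^\psi_{K-1}\ge(1+2s)v^\psi_K,\qquad v^\psi_{\tau-1}-2v^\psi_\tau+v^\psi_{\tau+1}\ge2sv^\psi_\tau.$$
Using $H_{K-1}=1+s/2$ and $H_{K-2}=1+2s+s^2/2$, we find
$$G_{K-1}<(1+2s)v_K^\psi,\qquad G_{K-1}-G_K\le2sv_K^\psi.$$
The second difference of $G$ is $sG$. Backward induction on values and first differences now gives $v^\psi_\tau>G_\tau$ for $\tau<K$. At $\tau=0$, where $v_0^\psi=1$, this proves (14).

*Step 2: speed and acceleration of the barrier.* For $f$, set $u_K=0$. Then (11) reads
$$u_\tau-u_{\tau-1}=2sv_\tau+q_\tau,\qquad q_\tau>0.$$
Since $v_0<0$, the sequence $v$ cannot have a nonnegative maximum. Hence $v_\tau<0$ for all $\tau$.

Differencing gives $u_{\tau+1}-2u_\tau+u_{\tau-1}=2su_\tau-s^2f_\tau$. By (14), $u_0>\theta+1/\theta-2>0$. So $u$ cannot have a negative minimum, and $u\ge0$. In particular, $|v_\tau|\le1-f_1$ for $\tau\ge1$.

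Finally, $u_{\tau-1}\le u_\tau+2s|v_\tau|$, so $u_{K-1}\le\Lambda|v_K|$. If $u_\tau\le\Lambda|v_{\tau+1}|=\Lambda(|v_\tau|-u_\tau)$, then
$$u_{\tau-1}\le\Big(\frac\Lambda{1+\Lambda}+2s\Big)|v_\tau|=\Lambda|v_\tau|.$$
By backward induction, $0\le u_\tau\le\Lambda(1-f_1)$ for all $\tau$.

*Step 3: comparison.* Let $\xi$ solve Problem 2. Let $\bar\xi$ be an unconstrained minimizer for the weight $s^2$ and a force $\bar F\le F$. Suppose that $\bar\xi_\tau\ge0$ for $\tau\ge0$, that $\bar v_1,\dots,\bar v_K$ lie strictly within the speed limits, and that $|\bar u_\tau|\le\Lambda V$.

Then $e=\xi-\bar\xi$ is a minimizer for the weight $c$ and the force $F-\bar F+(s^2-c)\bar x\ge0$. By (10), its constraints are of the type in Lemma 8.

Take $\bar\xi=Af$, where $0\le A\le\xi_0$ and $A<A^*=V^-/(1-f_1)$. Step 2 gives the required bounds. Also $e_0\ge0$ and $e_{-1}\le e_0/\theta\le(1+\lambda)e_0$. Lemma 8 therefore gives
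$$\xi_\tau\ge\min(\xi_0,A^*)f_\tau,$$
which proves (i).

If $\xi_0\le A^*$, this yields $\xi_1\ge f_1\xi_0$. If $\xi_0>A^*$, the speed limit yields $\xi_1\ge\xi_0-V^-\ge f_1\xi_0$. With (14), this proves (ii).

For (iii), let $\chi$ be the unconstrained minimizer of $\frac12\mathcal Q_{s^2}-x_1$ with zero initial data. Then $\chi\ge0$ by Lemma 8, and $\chi_1=2\mathcal Q_{s^2}(\chi)>0$. For a sufficiently small $B^*>0$, the comparison applies to $\bar\xi=\min(F_1,B^*)\chi$. It gives $\xi_1\ge\chi_1\min(F_1,B^*)$. ∎
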